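\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Mov}{\operatorname{Mov}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Exact transport under permanent link failures with polylogarithmic rerouting overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A divisible commodity is to be moved between prescribed distributions over a directed network whose links fail permanently, in an arbitrary order. A new plan is chosen after each failure, and the cost is the total change of the link loads. We prove that every network with $n$ nodes has a deterministic causal policy that satisfies both marginals and all capacities exactly, for as long as this is possible, and pays $O(\log^{14}n)$ times as much as a planner who knows the failures in advance. To our knowledge, earlier guarantees were polynomial or required relaxing the constraints. In contrast, recomputing the maximum entropy plan after each failure can lose a factor proportional to the horizon, and if links can be repaired, every exact policy can be made to lose a polynomial factor. Our policy comes from a minimax argument, and we do not claim a polynomial running time.
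\end{abstract}

\section{Introduction}
During a flood or a large fire, roads are lost one after another and stay closed until the emergency is over. Supplies must meanwhile keep moving, in prescribed amounts, from the depots to the places that need them. Each closure may invalidate the current plan. A new plan is easy to compute but expensive to put in place, since crews and equipment must follow the traffic on every road whose load changes. The loss of one road can force changes far away from it, and the next loss can undo them. A planner who knew all closures in advance would choose one plan on the surviving roads and never touch it. It is natural to call a routing policy robust if it does almost as well without that knowledge.

Chen, Georgiou, Pavon and Tannenbaum proposed to obtain robustness to link failures by maximizing entropy on paths, that is, by solving a Schr\"odinger bridge problem \cite{CGPT1,CGPT2}. In \cite{CGPT3} they replaced the constraint on the final marginal by a penalty. Robustness is an intuitive notion in that work: the mass should be spread over many routes. In this paper we ask how much rerouting link failures really force, and whether the final marginal has to be relaxed. For one divisible commodity and permanent failures, we show that no relaxation is needed. On every network, exact plans can be maintained at a cost within a polylogarithmic factor of the clairvoyant cost. For transport over $N$ steps on a node set $\cX$, the link loads change in total by $N$ times a power of $\log(N|\cX|)$, however many links fail. The bridges of \cite{CGPT1,CGPT3} with the adjacency prior can change them by $N^2/3$.

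Our problem is an instance of nested convex body chasing in $\ell_1$. In dimension $d$, the general theory gives a ratio $O(d)$ \cite{Sel}, and no general method can beat order $\sqrt d$ \cite{BKLLS}. The closest earlier result is due to Bhattacharya, Buchbinder, Levin and Saranurak \cite{BBLS}. For packing and covering constraints they obtain the ratio $O(\epsilon^{-1}\log(d/\epsilon))$, provided the packing constraints may be violated by a factor $1+\epsilon$. This covers one-step transport with a relaxed marginal, even with repairs. They also show that a nearly linear dependence on $1/\epsilon$ is unavoidable for their class. Entropic methods for bipartite matching under edge deletions are likewise approximate \cite{JJST}. Polylogarithmic guarantees with exact constraints are known for the bases of a fixed matroid \cite{GTW} and for bipartite matchings under vertex arrivals on one side \cite{BHR}. These two results give integral solutions, which ours does not, but neither covers flows under arbitrary link failures. The total cost of a sequence of failures should also be distinguished from robustness to perturbed costs \cite{OHJKK} and from continuity of the bridge in its data \cite{DLP,MNRW}.

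By minimax duality, used as in online learning \cite{AABR}, we may assume that the failures are random with a known law. The conditional expectation of the clairvoyant plan is then always feasible, but it may move too much. Following each link load lazily is cheap, but it breaks conservation of mass. We restore conservation with a hierarchy of well-connected clusters in the spirit of R\"acke \cite{Rac} and of \cite{GRST}. Because the spare capacities are supermartingales, the clusters only ever need to be split, and the correcting flows can use routes forecast from the future.

The paper is organized as follows. Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:main} states the main result and reduces it to tracking a martingale. Section~\ref{sec:background} collects two tools, and Section~\ref{sec:solution} solves the tracking problem. Section~\ref{sec:algo} summarizes the construction and gives extensions and examples.

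\section{Rerouting under link failures}\label{sec:problem}
Let $(V,E)$ be a directed graph with $n\ge2$ nodes, no loops, and at most one link between any two nodes. Parallel or opposite links can be accommodated by subdividing all links. For $f\in\mathbb R^E$, let $\dv f(i)$ be the flow out of $i$ minus the flow into $i$. Fix a supply vector $b\in\mathbb R^V$ whose positive and negative parts are probability distributions, and capacities $u_e\in(0,1]$. A capacity equal to $1$ does not restrict flows without cycles. If $F\subseteq E$ is the set of failed links, the set of {\em plans} is
\[
\cK(F)=\{f\in\mathbb R^E:\ \dv f=b,\quad 0\le f\le u,\quad f_e=0\text{ for }e\in F\}.
\]
Throughout, $\|\cdot\|$ is the sum of the absolute values of the entries. Every plan has $\|f\|\ge1$. For a finite sequence $z^0,z^1,\ldots$ we put
\[
z^{-1}=0,\qquad \Delta z^k=z^k-z^{k-1},\qquad \Mov(z)=\sum_{k\ge0}\|\Delta z^k\|.
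\]

A {\em failure sequence} is a chain $F_0\subseteq\cdots\subseteq F_r\subseteq E$ with $\cK(F_r)\ne\emptyset$. A {\em causal policy} chooses $f^k\in\cK(F_k)$ as a function of $F_0,\ldots,F_k$, and pays $\Mov(f)$. By the triangle inequality, the least cost achievable with knowledge of the whole sequence is
\[
\OPT=\min\{\|f\|:f\in\cK(F_r)\}.
\]

\begin{problem}\label{prob}
Find a causal policy and a small $\alpha$ such that $\Mov(f)\le\alpha\,\OPT$ for every failure sequence.
\end{problem}

The setting of \cite{CGPT1,CGPT3} is a special case. There one has a graph on a node set $\cX$, a horizon $N$, and distributions $\nu_0,\nu_N$. Take $V=\cX\times\{0,\ldots,N\}$ and join $(x,t)$ to $(x',t+1)$ whenever $(x,x')$ is an edge. Let $b$ equal $\nu_0$ at $t=0$, equal $-\nu_N$ at $t=N$, and vanish elsewhere, and let $u=1$. The failure of an edge removes all its copies. The transition probabilities
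\[
\frac{f_{xx'}(t)}{\sum_{x''}f_{xx''}(t)}
\]
turn a plan into a Markov law on paths with link loads $f$ and marginals $\nu_0,\nu_N$. Here $n=(N+1)|\cX|$ and $\OPT=N$.

\section{Main result}\label{sec:main}
\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for every network $(V,E,b,u)$ as above, some deterministic causal policy satisfies
\[
\Mov(f)\le C(\log n)^{14}\,\OPT
\]
for every failure sequence.
\end{thm}

Since the policy is deterministic, the failures may be chosen by an adversary who watches the plans.

From now on we add isolated nodes so that $n=2^L$ with $L\ge 1$, and we set $T=n^2$. Processes are indexed by $k=0,\ldots,T-1$ and live on a finite probability space with a filtration $(\cF_k)$. Stopping times may be infinite, and every process is set to $0$ at time $\infty$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. Theorem~\ref{thm:main} rests on the following result.

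\begin{thm}\label{thm:track}
Let $(\bar f^k)$ be a martingale with values in $\cK(\emptyset)$, let $0<\epsilon\le1$, and put
\begin{equation}\label{eq:slack}
c_e^k=\min\{\bar f_e^k,\,u_e-\bar f_e^k\},\qquad W=\E\|\bar f^0\|.
\end{equation}
There is an adapted sequence $(f^k)$ such that
\[
\dv f^k=b,\qquad |f^k-\bar f^k|\le\epsilon c^k,\qquad \E\Mov(f)\lesssim\epsilon^{-1}L^{14}W.
\]
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A failure sequence contains at most $|E|+1\le T$ distinct sets. A policy may ignore repetitions, and a short sequence can be padded by repeating its last set. It therefore suffices to treat the finitely many sequences of length $T$.

Let $\mu$ be a probability distribution on these sequences, and let $\cF_k$ be generated by $F_0,\ldots,F_k$. For each sequence choose $f^*\in\cK(F_{T-1})$ with $\|f^*\|=\OPT$, and put $\bar f^k=\E[f^*\mid\cF_k]$. Since $f^*\in\cK(F_k)$ and this set is convex, $\bar f^k\in\cK(F_k)$. Also $W=\E\,\OPT$. Apply Theorem~\ref{thm:track} with $\epsilon=1$. The inequality $|f^k-\bar f^k|\le c^k$ gives $0\le f^k\le u$ and $f^k=0$ on $F_k$. Choosing arbitrary plans on histories of probability zero, we obtain a causal policy with
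\begin{equation}\label{eq:game}
\E_\mu\big[\Mov(f)-\alpha\,\OPT\big]\le0,
\end{equation}
where $\alpha=O(L^{14})$ does not depend on $\mu$.

The causal policies form a compact convex set, namely a product of polytopes with one factor for each history. The left side of \eqref{eq:game} is continuous, convex in the policy and linear in $\mu$. By the minimax theorem \cite{Sion}, the minimum over policies and the maximum over $\mu$ can be interchanged. Hence one policy satisfies \eqref{eq:game} for all $\mu$, and in particular for all point masses.
\end{proof}

It remains to prove Theorem~\ref{thm:track}. This is done in Section~\ref{sec:solution}.

\section{Background: lazy tracking and routing in expanders}\label{sec:background}
We need versions of two known principles, and we include their proofs. The first is that entropy controls the variation of a martingale; see, e.g., \cite{Ney}.

\begin{lemma}\label{lem:lazy}
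Let $(M^k)$ be a martingale in $[0,u]$ with $0<u\le n^3$, let $c^k=\min\{M^k,u-M^k\}$, and let $0<\theta\le1$. Define the {\em $\theta$-tracker} by $\hat M^0=M^0$ and
\[
\hat M^k=\begin{cases}\hat M^{k-1}&\text{if }|\hat M^{k-1}-M^k|\le\theta c^k,\\ M^k&\text{otherwise.}\end{cases}
\]
Then $|\hat M^k-M^k|\le\theta c^k$, and for every stopping time $\sigma$,
\[
\E\sum_{k>\sigma}|\Delta\hat M^k|\lesssim\theta^{-1}\big(L\,\E c^\sigma+n^{-10}\big).
\]
\end{lemma}
\begin{proof}
Put $c(y)=\min\{y,u-y\}$ and $g(y)=y\log(y/u)+(u-y)\log(1-y/u)$. Then $g''\ge1/c$ and
\[
0\le-g(y)\le c(y)\log\frac{eu}{c(y)}\le c(y)\log(un^{10})+n^{-10}.
\]
Suppose the tracker jumps from $y$ to $y'$. Then $0<y<u$, since a martingale that reaches $0$ or $u$ stays there. Between $y$ and $y'$ we have $c\le c(y')+|y'-y|\le2|y'-y|/\theta$. Taylor's formula gives
\begin{equation}\label{eq:breg}
g(y')-g(y)-g'(y)(y'-y)\ge\frac\theta4|y'-y|.
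\end{equation}

Condition on $\cF_\sigma$, with $\sigma<\infty$. Let $\rho_1,\rho_2,\ldots$ be the jump times after $\sigma$, truncated at $T-1$. The first jump has size at most $\theta c^\sigma+|M^{\rho_1}-M^\sigma|$, which has mean at most $3c^\sigma$. For the later jumps, sum the left side of \eqref{eq:breg}, which is always nonnegative, over the pairs $(M^{\rho_r},M^{\rho_{r+1}})$. The linear terms have mean zero by optional stopping. The expected total size of these jumps is therefore at most
\[
\frac4\theta\,\E\big[g(M^{T-1})-g(M^{\rho_1})\mid\cF_\sigma\big]\le-\frac4\theta\, g(M^\sigma),
\]
by $g\le0$ and Jensen's inequality.
\end{proof}

The second principle is that a graph without sparse cuts can route demands along short paths \cite{LR,KS}. Here and in Section~\ref{sec:solution}, paths may traverse links in either direction. A {\em demand} is a real matrix $D$ indexed by pairs of nodes, and
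\[
\dv D(i)=\sum_{i'}\big(D(i,i')-D(i',i)\big).
\]
For $c\in\mathbb R_+^E$, we call $D$ {\em $(h,c)$-routable} if some nonnegative measure on paths of at most $h$ links gives mass $|D(i,i')|$ to the paths from $i$ to $i'$, for all $i,i'$, and puts load at most $c_e$ on each link $e$. We write $c(S,S')$ for the sum of $c_e$ over the links joining $S$ and $S'$, and $a(S)=\sum_{i\in S}a(i)$ for a function $a$ on nodes.

\begin{lemma}\label{lem:expander}
Let $c\ge0$ be supported on the links inside $A\subseteq V$, and let $h\ge1$. Let $a$ be a positive function on $A$ with $a(A)\le n^6\min a$. Assume that
\[
\sum_{e\ni i}c_e\le h\,a(i)\quad(i\in A),\qquad c(S,A\setminus S)\ge\min\{a(S),a(A\setminus S)\}\quad(S\subseteq A).
\]
Then every demand on $A\times A$ with $\sum_{i'}(|D(i,i')|+|D(i',i)|)\le a(i)$ for all $i$ is $(64hL,\,O(L^2)c)$-routable.
\end{lemma}
\begin{proof}
We may assume $|A|\ge2$ and discard the links with $c_e=0$. Let $\ell\ge0$ be link lengths with $\sum_ec_e\ell_e=1$. By linear programming duality, it suffices to join each pair by a path of at most $64hL$ links so that the sum of their $\ell$-lengths, weighted by $|D|$, is $O(L^2)$.

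Fix $\rho\ge\rho_0:=40/a(A)$, and put
\[
\ell'_e=\ell_e+\rho/h,\qquad \zeta(i)=\rho\,a(i)+\sum_{e\ni i}c_e\ell_e.
\]
Then $\sum_{e\ni i}c_e\ell'_e\le\zeta(i)$ and $\zeta(A)\le2n^6\min\zeta$. Let $Y\subseteq A$, and let $B(s)$ be the $\ell'$-ball of radius $s$ about a given node in the subgraph induced by $Y$. For every $r\ge0$,
\[
\int_r^{r+4\rho}c\big(B(s),Y\setminus B(s)\big)\,ds\le\zeta\big(B(r+4\rho)\big).
\]
Some $r\in\{0,4\rho,\ldots,4\rho(6L+1)\}$ satisfies $\zeta(B(r+4\rho))\le2\zeta(B(r))$. Thus every node of $Y$ is the center of a ball $B$ of radius at most $32\rho L$ with $c(B,Y\setminus B)\le\zeta(B)/(2\rho)$.

Start with $Y=A$. While two nodes of $Y$ are at distance greater than $64\rho L$ in $Y$, take such balls about both. They are disjoint, and we remove from $Y$ the one of smaller $a$-weight. The removed set $S=A\setminus Y$ always satisfies
\[
c(S,Y)\le\frac{\zeta(S)}{2\rho}\le\frac{a(S)}2+\frac1\rho.
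\]
We claim that $a(S)\le10/\rho$ throughout. If this holds before a removal, then $a(S)\le a(A)/4$ before it and $a(S)\le5a(A)/8$ after it. The cut assumption then gives $c(S,Y)\ge3a(S)/5$, and the claim follows from the last display.

We end with a set $Y_\rho$ such that $a(A\setminus Y_\rho)\le10/\rho$. Any two of its nodes are joined by a path with $\ell$-length at most $64\rho L$ and at most $64hL$ links. Take $\rho_r=2^r\rho_0$ for $0\le r\le6L$. For the last value, $Y_{\rho_r}=A$. Assign each pair to the least $r$ for which both nodes lie in $Y_{\rho_r}$. The demand assigned to $r$ is at most $20/\rho_r$. The weighted sum of lengths is therefore at most $1280L(6L+1)$.
\end{proof}

We also use an elementary inequality. Let $z=\|z\|p$ and $z'=\|z'\|p'$, where $p,p'$ are probability vectors. Then
\begin{equation}\label{eq:norm}
\|z'\|\,\|p'-p\|\le\|z'-z\|+\big|\|z\|-\|z'\|\big|\le2\|z'-z\|.
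\end{equation}

\section{Solution to the tracking problem}\label{sec:solution}
We first show that a demand which is routable at all times can be served at a cost governed by the changes of the demand alone. The changes of the capacities do not enter the bound. The proof uses a dyadic decomposition of time \cite{BS} and describes paths by recursive midpoints \cite{Sav}. Working with conditional probabilities at several scales is an idea familiar from \cite{CL}.

\begin{lemma}\label{lem:follow}
Let $(c_e^k)$, $e\in E$, be nonnegative supermartingales, and let $1\le h\le n$. Let $(D^k)$ be adapted demands such that $\|D^k\|\le n^2$ and $D^k$ is $(h,c^k)$-routable. There are adapted $y^k\in\mathbb R^E$ with
\[
\dv y^k=\dv D^k,\qquad |y^k|\lesssim Lc^k,\qquad \E\Mov(y)\lesssim hL^4\,\E\Mov(D)+1.
\]
\end{lemma}
\begin{proof}
We may round $h$ up to $2^H$ with $1\le H\le L$. Pad every path to exactly $h$ steps by waiting at its last node.

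{\em Routes chosen with hindsight.} For a dyadic interval $I\subseteq\{0,\ldots,T-1\}$, let $m_I=\min_{k\in I}|D^k|$ entrywise. Put $D_I=m_I-m_{I'}\ge0$, where $I'$ is the parent of $I$, and $m_{I'}=0$ if $I$ is the whole interval. In each entry, one child of $I'$ has $D_I=0$, and for the other child $D_I$ is at most the variation of that entry within $I'$. Hence
\begin{equation}\label{eq:dyadic}
\sum_{I\ni k}D_I=|D^k|,\qquad \sum_I\|D_I\|\le(2L+1)\Mov(D).
\end{equation}
Since $D_I\le|D^{\max I}|$, there is a measure $Q_I$ on padded paths that routes $D_I$ with loads at most $c^{\max I}$.

For $1\le s\le H$, cut every path into consecutive blocks of $2^s$ steps. Let $Z_{I,s}(i,l,i')$ be the total $Q_I$-mass of the blocks with first node $i$, middle node $l$ and last node $i'$. Then $\|Z_{I,s}\|=2^{H-s}\|D_I\|\le n^3$.

{\em Forecasts.} The arrays $Z_{I,s}$ depend on the future. Apply Lemma~\ref{lem:lazy}, with $u=n^3$ and $\theta=1/(2H+1)$, to each entry of the martingale $\E[Z_{I,s}\mid\cF_k]$. Call the resulting array $\hat Z^k_{I,s}$, and put
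\[
\bar Z_s^k=\sum_{I\ni k}\E[Z_{I,s}\mid\cF_k],\qquad \hat Z_s^k=\sum_{I\ni k}\hat Z^k_{I,s}.
\]
Then $|\hat Z_s^k-\bar Z_s^k|\le\bar Z_s^k/(2H+1)$. Setting a sequence to zero outside an interval at most doubles its movement. For each $s$ there are at most $2n^5$ trackers, so Lemma~\ref{lem:lazy} with $\sigma=0$ and \eqref{eq:dyadic} give
\begin{equation}\label{eq:Zmov}
2^s\,\E\Mov(\hat Z_s)\lesssim hL^3\,\E\Mov(D)+n^{-3}.
\end{equation}

For an array $Z$ on triples, define the demands
\[
(\mathsf OZ)(i,i')=\sum_lZ(i,l,i'),\qquad (\mathsf SZ)(i,i')=\sum_l\big(Z(i,i',l)+Z(l,i,i')\big).
\]
The first records the ends of each block, and the second records its two halves. We have $\dv\mathsf SZ=\dv\mathsf OZ$ and $\|\mathsf SZ\|\le2\|Z\|$. Put $\bar\pi_s=\mathsf O\bar Z_s$ for $s\ge1$, and $\bar\pi_0=\mathsf S\bar Z_1$. By construction $\bar\pi_{s-1}=\mathsf S\bar Z_s$ for all $s\ge1$. By \eqref{eq:dyadic} and adaptedness, $\bar\pi_H^k=|D^k|$. Off the diagonal, $\bar\pi_0^k$ is supported on adjacent pairs. For a link $e=(i,i')$, the supermartingale property gives
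\begin{equation}\label{eq:load}
\bar\pi_0^k(i,i')+\bar\pi_0^k(i',i)\le\sum_{I\ni k}\E[c_e^{\max I}\mid\cF_k]\le(2L+1)c_e^k.
\end{equation}

{\em The flow.} Let $p_s^k(\cdot\mid i,i')$ be $\hat Z_s^k(i,\cdot,i')$ normalized to sum to one, or the uniform vector if it vanishes. Starting from $\pi_H^k=D^k$, define
\[
Y_s^k(i,l,i')=\pi_s^k(i,i')\,p_s^k(l\mid i,i'),\qquad \pi_{s-1}^k=\mathsf SY_s^k.
\]
Since $\mathsf OY_s^k=\pi_s^k$, every $\pi_s^k$ has the same divergence as $D^k$. The accuracy of the trackers gives $\bar\pi_s^k\,p_s^k\le(1+1/H)\bar Z_s^k$. By downward induction,
\[
|\pi_s^k|\le(1+1/H)^{H-s}\,\bar\pi_s^k\le3\bar\pi_s^k.
\]
For $e=(i,i')$ put $y_e^k=\pi_0^k(i,i')-\pi_0^k(i',i)$. Then $\dv y^k=\dv D^k$, and $|y^k|\lesssim Lc^k$ by \eqref{eq:load}.

For $s\ge1$ we have $|\pi_s^k|\le5\,\mathsf O\hat Z_s^k$. Hence \eqref{eq:norm} gives $\|\Delta Y_s^k\|\le\|\Delta\pi_s^k\|+10\|\Delta\hat Z_s^k\|$. Iterating,
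\[
\|\Delta y^k\|\le\|\Delta\pi_0^k\|\le h\|\Delta D^k\|+10\sum_{s=1}^H2^s\|\Delta\hat Z_s^k\|.
\]
Summing over $k$ and using \eqref{eq:Zmov} completes the proof.
\end{proof}

From here on, $c^k$ and $W$ are as in \eqref{eq:slack}. Each $c_e^k$ is a concave function of a martingale, so it is a nonnegative supermartingale. Put
\[
J=3L,\qquad \kappa=4JL=12L^2.
\]
We maintain partitions $\cP_0,\ldots,\cP_J$ of $V$ into {\em clusters}, each partition refining the next. Initially $\cP_0$ consists of singletons and the others equal $\{V\}$. The {\em level} of a link is the largest $j$ such that $\cP_j$ separates its ends, and its {\em weight} is then $w_e=2^j$. At time $k$, the {\em volume} of a node is
\[
\vol(i)=\frac1n+\sum_{e\ni i}w_ec_e^k.
\]
At each time $k$ we repeat the following operation for as long as possible, making choices by a fixed rule. Find $j\ge1$, $A\in\cP_j$ and a nonempty $S\subset A$ with
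\begin{equation}\label{eq:sparse}
|S|\le|A|/2,\qquad 2^jc^k(S,A\setminus S)<\vol(S)/\kappa.
\end{equation}
Split $A$ into $S$ and $A\setminus S$, split the clusters of $\cP_1,\ldots,\cP_{j-1}$ along $S$, and update the weights and volumes. The links between $S$ and $A\setminus S$ rise to level $j$, and no other level changes. Clusters are never merged, so the process stops.

We write $\cP_j^k,w^k,\vol^k$ for the values when it has stopped at time $k$. Let $\sigma_{e,j}$ be the time at which $e$ is given level $j$, with $\sigma_{e,0}=0$ and $\sigma_{e,j}=\infty$ if this never happens.

\begin{lemma}\label{lem:hier}
Let $\Gamma_e=\sum_{j=0}^J2^j\,\E c_e^{\sigma_{e,j}}$ and $\bar v(i)=1/n+\sum_{e\ni i}\Gamma_e$. Then $\E\vol^\tau(i)\le\bar v(i)$ for every stopping time $\tau$, and
\[
\Gamma:=\sum_e\Gamma_e\le3W,\qquad \bar v(V)\le7W.
\]
\end{lemma}
\begin{proof}
We have $w_e^\tau c_e^\tau\le\sum_j2^j\mathbf 1\{\sigma_{e,j}\le\tau\}c_e^\tau$, so optional stopping gives the first claim. By \eqref{eq:sparse}, a split contributes at most $\vol(S)/\kappa$ to $\sum_{e,j}2^jc_e^{\sigma_{e,j}}$. A node lies in the set $S$ of at most $L$ splits at each level, because its cluster at that level is at least halved each time. The times of these splits are stopping times. Within one time step the volumes only increase. Therefore
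\[
\Gamma\le W+\frac{JL}{\kappa}\,\bar v(V)=W+\frac14(1+2\Gamma).
\]
Since $W\ge1$, the remaining claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
Let $\theta=\epsilon/(C_0L^6)$, where $C_0\ge3$ is a large absolute constant.

{\em Lazy loads.} Let $\hat f_e$ be the $\theta$-tracker of $\bar f_e$ in $[0,u_e]$. Put $\tilde f_e^k=\bar f_e^k$ if $e$ has level $J$ at time $k$, and $\tilde f_e^k=\hat f_e^k$ otherwise. Thus $|\tilde f^k-\bar f^k|\le\theta c^k$. Define the lazy volumes
\[
\omega^k(i)=\frac1n+\sum_{e\ni i}w_e^k\min\{\hat f_e^k,\,u_e-\hat f_e^k\}.
\]
They are within a factor $2$ of $\vol^k(i)$. Lemma~\ref{lem:lazy} at the times $\sigma_{e,j}$, together with Lemma~\ref{lem:hier}, gives
\begin{equation}\label{eq:R}
\E\sum_{k\ge1}\sum_ew_e^{k-1}|\Delta\hat f_e^k|\le\sum_{e,j}2^j\,\E\sum_{k>\sigma_{e,j}}|\Delta\hat f_e^k|\lesssim LW/\theta.
\end{equation}
The initial value and the increases of the weights contribute $O(1+\Gamma)$ to $\E\Mov(\omega)$. Hence
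\begin{equation}\label{eq:omega}
\E\Mov(\omega)\lesssim LW/\theta.
\end{equation}
For each $k$ we have $\E\|\tilde f^k-\hat f^k\|\le\sum_e\E c_e^{\sigma_{e,J}}\le\Gamma/n^3$. As $T=n^2$, it follows from \eqref{eq:R} that
\begin{equation}\label{eq:Rtilde}
\E\sum_{k\ge1}\sum_e\min\{w_e^{k-1},Jn\}\,|\Delta\tilde f_e^k|\lesssim LW/\theta.
\end{equation}

{\em From imbalances to demands.} We omit the index $k$ for now. The imbalance to be corrected is
\[
d=b-\dv\tilde f=\dv(\bar f-\tilde f).
\]
For a cluster $A$, let $\mu_A$ be the probability vector on $A$ proportional to $\omega$. For $i\in A\in\cP_j$, put
\begin{equation}\label{eq:demands}
d_j(i)=d(A)\,\mu_A(i)\quad(j\ge0),\qquad D_j(i,i')=d_{j-1}(i)\,\mu_A(i')\quad(j\ge1).
\end{equation}
The partitions are nested, so $\dv D_j=d_{j-1}-d_j$. Clearly $d_0=d$. Also $d_J=0$, because $\tilde f=\bar f$ on the links between clusters of $\cP_J$. Thus
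\begin{equation}\label{eq:tele}
\sum_{j=1}^J\dv D_j=d.
\end{equation}

Every link with exactly one end in $A\in\cP_j$ has weight at least $2^j$. Hence $|d(A)|\le\theta c(A,V\setminus A)\le\theta2^{-j}\vol(A)$, and
\begin{equation}\label{eq:gamma}
|d_j|\le\gamma_j\,\omega,\qquad \gamma_j:=2\theta\,2^{-j}.
\end{equation}
The row and column sums of $|D_j|$ are therefore at most $\gamma_{j-1}\omega$.

Apply Lemma~\ref{lem:expander} inside each cluster of $\cP_j$, with $a=\vol/(\kappa2^j)$ and $h=\kappa2^j$. Its cut assumption holds because no set satisfies \eqref{eq:sparse}. Its other assumptions hold because $w_e\ge1$, $\vol\ge1/n$ and $\vol(V)\le n^5$. The row and column sums of $|D_j|$ add up to at most $16\theta\kappa\,a$. After erasing cycles from the paths, we find that $D_j^k$ is $(h_j,O(\theta L^4)c^k)$-routable, with
\[
h_j=\min\{n,\,64\kappa L2^j\}\lesssim L^3\min\{n,2^j\}.
\]
Moreover $\|D_j\|\le\|d\|\le n^2$. Lemma~\ref{lem:follow} now gives adapted flows $y_j$ with $\dv y_j=\dv D_j$ and
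\begin{equation}\label{eq:y}
|y_j^k|\lesssim\theta L^5c^k,\qquad \E\Mov(y_j)\lesssim L^7\min\{n,2^j\}\,\E\Mov(D_j)+1.
\end{equation}
Define
\[
f=\tilde f+\sum_{j=1}^Jy_j.
\]
By \eqref{eq:tele}, $\dv f=b$. By \eqref{eq:y}, $|f-\bar f|\lesssim\theta L^6c$, so $|f-\bar f|\le\epsilon c$ when $C_0$ is large enough.

{\em Movement of the demands.} Let $k\ge1$. Each cluster of $\cP_j^{k-1}$ is a union of clusters of $\cP_j^k$. Among these, single out one with the most nodes. Let $U_j^k$ be the set of nodes in all the clusters not singled out, and put
\[
\Lambda_j^k=\|\Delta\omega^k\|+2\omega^k(U_j^k).
\]
A node belongs to $U_j^k$ for at most $L$ values of $k$, and these are stopping times. By Lemma~\ref{lem:hier} and \eqref{eq:omega},
\begin{equation}\label{eq:Lambda}
\E\sum_{k\ge1}\Lambda_j^k\lesssim LW/\theta.
\end{equation}
We claim that
\begin{align}
\|\Delta d_j^k\|&\le2\sum_{e:\,w_e^{k-1}\ge2^j}|\Delta\tilde f_e^k|+2\gamma_j\Lambda_j^k,\label{eq:dj}\\
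\|\Delta D_j^k\|&\le\|\Delta d_{j-1}^k\|+2\gamma_{j-1}\Lambda_j^k.\label{eq:Dj}
\end{align}
Write $\gamma=\gamma_j$ for \eqref{eq:dj} and $\gamma=\gamma_{j-1}$ for \eqref{eq:Dj}. We update the corresponding formula in \eqref{eq:demands} from time $k-1$ to time $k$ in three stages.

First update $d$, respectively $d_{j-1}$. This costs at most the first term on the right, since $d(A)$ depends only on the links with exactly one end in $A$.

Next update $\omega$. An old cluster $A$ is a union of new ones. By \eqref{eq:gamma}, the quantity $|d^k(A)|$, respectively $\sum_{i\in A}|d_{j-1}^k(i)|$, is at most $\gamma\omega^k(A)$. By \eqref{eq:norm}, this stage costs at most $2\gamma\|\Delta\omega^k\|$.

Finally refine each old cluster $A$, and let $U=A\cap U_j^k$. The entries of $d_j$, respectively the rows of $D_j$, indexed by $U$ change by at most $2\gamma\omega^k(U)$ in total. The same bound holds on $A\setminus U$. For $d_j$, this is because the vectors before and after have the same sum over $A$ and are both proportional to $\omega^k$ on $A\setminus U$. For $D_j$, it is because $\|\mu_{A\setminus U}-\mu_A\|=2\omega^k(U)/\omega^k(A)$. This proves the claim.

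Now multiply \eqref{eq:Dj} by $\min\{n,2^j\}$, insert \eqref{eq:dj}, and sum over $j$ and $k$. The total coefficient of $|\Delta\tilde f_e^k|$ is $O(\min\{w_e^{k-1},Jn\})$. The coefficient of each $\Lambda_j^k$ is $O(\theta)$. At time zero, $2^j\|D_j^0\|\le4\theta\,\omega^0(V)$. Since $J\theta\le1$, the bounds \eqref{eq:omega}, \eqref{eq:Rtilde} and \eqref{eq:Lambda} give
\[
\sum_{j=1}^J\min\{n,2^j\}\,\E\Mov(D_j)\lesssim LW/\theta.
\]
Together with \eqref{eq:y} and \eqref{eq:Rtilde}, this yields $\E\Mov(f)\lesssim L^8W/\theta\lesssim\epsilon^{-1}L^{14}W$.
\end{proof}

\section{An algorithm and some extensions}\label{sec:algo}
When the failures are random with a known joint law, the proof describes the policy explicitly. At time $k$:
\begin{description}
\item[a.] Compute the conditional expectation $\bar f^k$ of the clairvoyant plan.
\item[b.] Split clusters until no set satisfies \eqref{eq:sparse}.
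\item[c.] Update the lazy loads $\tilde f^k$ and the demands \eqref{eq:demands}.
\item[d.] Update the forecasts of Lemma~\ref{lem:follow} and compute the flows $y_j^k$.
\item[e.] Use the plan $f^k=\tilde f^k+\sum_jy_j^k$.
\end{description}
When no law is given, a policy satisfying Theorem~\ref{thm:main} can be found by solving a linear program with one plan for each failure history. This program has exponential size, and the conditional expectations in steps a and d may also be expensive.

If a unit change of load on link $e$ costs a positive integer $\lambda_e$, subdivide $e$ into $\lambda_e$ links. Theorem~\ref{thm:main} then holds for the weighted cost, with $n$ replaced by $n+\sum_e\lambda_e$. We can also respect convex requirements approximately while keeping the marginals and capacities exact.

\begin{thm}\label{thm:convex}
Let $\cC\subseteq\mathbb R^E$ be closed and convex, and let $0<\epsilon\le1$. There is a causal policy with the following properties on every failure sequence with $\cK(F_r)\cap\cC\ne\emptyset$. Each plan $f^k$ satisfies $|f^k-g^k|\le\epsilon g^k$ for some $g^k\in\cK(F_k)\cap\cC$, and
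\[
\Mov(f)\lesssim\epsilon^{-1}(\log n)^{14}\min\{\|g\|:g\in\cK(F_r)\cap\cC\}.
\]
\end{thm}
\begin{proof}
Repeat the proof of Theorem~\ref{thm:main} on these sequences, choosing $f^*$ of least norm in $\cK(F_{T-1})\cap\cC$. Apply Theorem~\ref{thm:track} with the given $\epsilon$ and take $g^k=\bar f^k$. For each history, the admissible plans again form a nonempty compact convex set.
\end{proof}

For instance, a budget on a nonnegative linear travel cost is met within a factor $1+\epsilon$. One can also stay close to the maximum entropy that motivates \cite{CGPT1,CGPT3}. In the transport setting of Section~\ref{sec:problem}, the entropy of the path given its starting point is
\[
\cS(f)=\sum_{t,x,x'}f_{xx'}(t)\log\frac{\sum_{x''}f_{xx''}(t)}{f_{xx'}(t)}.
\]
For a plan it lies between $0$ and $N\log|\cX|$.

\begin{cor}
In the transport setting with $|\cX|\ge2$, for every $0<\epsilon\le1$ there is a causal policy such that, on every failure sequence,
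\[
\cS(f^k)\ge\max_{\cK(F_k)}\cS-2\epsilon N\log|\cX|\quad\text{for all }k,\qquad \Mov(f)\lesssim\epsilon^{-2}N(\log n)^{14}.
\]
\end{cor}
\begin{proof}
The function $\cS$ is concave, nonnegative and homogeneous of degree one on $\mathbb R_+^E$, and hence monotone. Work in phases. At the start of a phase, let $\beta$ be the current maximum of $\cS$ minus $\epsilon N\log|\cX|$. Run the policy of Theorem~\ref{thm:convex} with $\cC=\{g\ge0:\cS(g)\ge\beta\}$ for as long as $\cC$ contains a plan. During the phase,
\[
\cS(f^k)\ge(1-\epsilon)\cS(g^k)\ge\beta-\epsilon N\log|\cX|.
\]
The maximum of $\cS$ never increases, which gives the entropy bound. There are at most $1+1/\epsilon$ phases, which gives the bound on $\Mov(f)$.
\end{proof}

The following examples show that the ordinary bridge does not satisfy Theorem~\ref{thm:main}, that some logarithmic loss is necessary, and that the theorem fails if links can be repaired.

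\begin{ex}
Join a source to a target by two internally disjoint lanes. Each lane is a chain of $m$ diamonds, a diamond being two parallel routes of two links. Let $N=2m$, and let $\nu_0,\nu_N$ be the point masses at the source and the target. With the adjacency prior, the bridge of \cite{CGPT1} and the relaxed bridge of \cite{CGPT3} are both uniform on the surviving paths.

Fail one link of an intact diamond, alternately in the first lane and in the second. Each failure halves the number of paths in its lane, so the mass on the first lane alternates between $1/2$ and $1/3$. Each of the $N$ failures changes the loads by at least $N/3$. The total is at least $N^2/3$, whereas Theorem~\ref{thm:main} gives $O(N\log^{14}N)$.
\end{ex}

\begin{ex}
Join a source to a target by $m$ parallel routes of two links and unit capacity. Repeatedly fail the most heavily loaded route, until one is left. Every causal policy pays at least $\sum_{i=2}^m1/i$, while $\OPT=2$. The ratio in Problem~\ref{prob} must therefore grow at least like $\log n$.
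\end{ex}

\begin{ex}
We allow repairs and adapt the sign-vector construction used for general convex bodies \cite{BKLLS,BBLS}. Let $\chi_1,\ldots,\chi_m$ be four-wise independent uniform signs on a set $\Omega$ of size $O(m^2)$ with the uniform measure \cite{ABI}. Each $i\in\Omega$ is a source of mass $1/|\Omega|$ with two private routes $i^+,i^-$ of $m$ links. The end of each route is linked to two targets, labeled $+$ and $-$. They require masses $(1\pm\gamma)/2$, where $\gamma=1/\sqrt{3m}$. All capacities are $1$. Let $z(i)\in[-1,1]$ be the fraction of the mass of $i$ sent on $i^+$ minus the fraction sent on $i^-$.

At time $0$ all links work. At time $k=1,\ldots,m$, choose $s_k=\pm\chi_k$ so that $\E[s_kz^{k-1}]\le0$, and let the route $i^\pm$ reach only the target $\pm s_k(i)$. The final marginal forces $\E[s_kz^k]=\gamma$. Thus every policy pays at least $m\gamma$ per step, and at least $m^{3/2}/\sqrt3$ in total.

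For $X=\sum_k\xi_ks_k$ we have $\E X^4\le3(\E X^2)^2$. H\"older's inequality gives
\[
\E|X|\ge\Big(\frac13\sum_k\xi_k^2\Big)^{1/2}\ge\gamma\sum_k\xi_k\qquad(\xi\in\mathbb R^m).
\]
By the separation theorem, some $z^*\in[-1,1]^\Omega$ has $\E[s_kz^*]=\gamma$ for all $k$. A clairvoyant planner keeps $z^*$, changes only the last links, and pays at most $m+1+2m\le4m$. The ratio is at least $\sqrt m/7$ on a network with $O(m^3)$ nodes.
\end{ex}

\section{Final comments}
Permanent link failures do not oblige a planner to give up the prescribed final distribution. For a single divisible commodity, the total rerouting can be kept within a polylogarithmic factor of the cost of installing one plan on the surviving links. Entropy plays a different role here than in \cite{CGPT3}: it bounds how often a forecast has to be revised.

Three questions remain open. The first is whether a comparable policy can be computed in polynomial time. The second is the correct power of the logarithm, which lies between $1$ and $14$. The third concerns indivisible vehicles. Our cost counts changes of link loads, and we do not know whether a randomized policy can achieve a similar bound for individual itineraries.

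\end{document}
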